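# Towards a Simple Theory of Exact Recovery with Gated Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks why a gated convolution whose population gradient vanishes must compute its target exactly. Liu et al. (2025) establish this for a BaseConv layer trained on element-wise multiplication or on a linear map, using seven lemmas and a separate analysis of each target. We give one short proof for both. First, we observe that the layer is bilinear with orthogonal features, so its loss is a weighted distance between rank-one matrices. Second, we read off exact recovery from the two stationarity equations of this distance. Finally, we show that the original statement for linear targets omits a hypothesis on the input variances and is false without it. Our proof covers exactly the input distributions for which that statement is true, and it needs no alignment assumption on the weights.

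## 1 Introduction

Numerical algorithms are assembled from a few primitives, among them linear maps and multiplications. A sequence model that is to learn such algorithms to high precision must therefore learn the primitives exactly. Liu et al. (2025) study this question for BaseConv (Arora et al., 2023), a gated convolutional architecture. Their central theoretical result (Theorem 4.1, proved in their Appendix D.5) says that a nondegenerate layer with zero population gradient recovers the primitives Multiply and Linear.

Their proof, the only one we know, expands the expected partial derivatives for each type of parameter and each target. In this work, we compute the loss before differentiating it. Our analysis has three parts:

- **We identify the loss as a weighted rank-one approximation problem.** One orthogonality check replaces all of the moment expansions.
- **We prove recovery for both primitives at once.** One stationarity equation makes the convolution branch proportional to the target's. The other then determines the gate.
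- **We determine when the statement for Linear is true.** It holds for all linear targets if and only if the matrix of input variances has rank one. This includes the equal-variance case that the original proof implicitly treats.

The recovery proof uses no outside results. We also shorten the proofs of the two other theorems in the body of Liu et al. (2025), on softmax attention and on universal approximation.

## 2 Learning primitives with a gated convolution

In this section, we describe the learning problem and place our argument among earlier work.

### 2.1 Problem formulation and related work

**BaseConv.** Write $[n]=\{0,\dots,n-1\}$. On input $u\in\mathbb R^{N\times d}$, a layer outputs

$$
Z(u)=(uW+B^{(1)})\odot(K*u+B^{(2)}),\qquad (K*u)_{ij}=\sum_{k=0}^{i}K_{kj}\,u_{i-k,j},\tag{1}
$$

where $W\in\mathbb R^{d\times d}$, the matrices $K,B^{(1)},B^{(2)}$ are $N\times d$, and $\odot$ is the entry-wise product.

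**Primitives.** The layer is trained with squared loss on a set $J\subseteq[d]$ of output columns. There are two targets.

- **Multiply:** $f(u)_{ij}=u_{ij}\,u_{i,j+b-a}$ for $j\in J=\{a,\dots,a+d_{out}-1\}$. This multiplies the column blocks starting at $a$ and $b$. **Square** is the case $a=b=0$, $d_{out}=d$.
- **Linear:** $f(u)=u\overline W$, with $J=[d]$.

**Exact recovery.** The model, the recovery theorem, and the idea of eliminating cross terms by the parity of their exponents all come from Liu et al. (2025). We apply that idea once, to the features of the layer.

**Weighted low-rank approximation.** Unweighted low-rank approximation has no spurious local minima (Baldi & Hornik, 1989), but the weighted problem can have them (Srebro & Jaakkola, 2003). Solving for one factor given the other is standard, as is the fact that rank-one weights reduce to the unweighted case (Gillis & Glineur, 2011, Section 2). Li, Zhu & Tang (arXiv:1611.03060, Section 1.2) exhibit spurious critical points for a $2\times2$ rank-one target. Our numerical counterexample is a rescaled, nonsymmetric version of theirs.

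### 2.2 Outline of this work

Section 3 explains the recovery theorem and its exact range of validity. Section 4 treats the two expressivity theorems. Formal statements and complete proofs are in Appendix A.

## 3 Zero population gradient forces exact recovery

### 3.1 Two equations suffice

Each output column of (1) depends on a gate vector $w$ and on a vector $v$ holding the filter and its bias. When $B^{(1)}=0$, the column is linear in $wv^\top$. Each target has the same form, with a pair $\bar w,\bar v$. Under the moment assumption of Liu et al., the mean squared error of the column is

$$
\sum_{\ell,r}\omega_{\ell r}\,(w_\ell v_r-\bar w_\ell\bar v_r)^2,\qquad \omega_{\ell r}>0.
$$

Stationarity in $v$ gives $v=\lambda\bar v$. Stationarity in $w$ then gives $\lambda w=\bar w$.

**Theorem 3.1** (Informal statement of Theorem A.4). *A nondegenerate BaseConv layer with zero population gradient computes Multiply, and hence Square, exactly. The same holds for Linear when the matrix of input variances has rank one.*

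### 3.2 The condition on the variances is necessary

Liu et al. state the result for Linear with no condition on the variances. Their proof reaches the equation

$$
B^{(2)}_{ij}\sum_\ell W_{\ell j}^2\,\mathbb E[u_{i\ell}^2]=\sum_\ell W_{\ell j}\overline W_{\ell j}\,\mathbb E[u_{i\ell}^2]
$$

and then cancels the expectations. This is valid when $\mathbb E[u_{i\ell}^2]$ does not depend on $\ell$, as for the isotropic Gaussian inputs in their experiments. Theorem 3.1 contains that case, and it cannot be extended to any further input distribution allowed by their assumptions.

**Theorem 3.2** (Informal statement of Theorem A.7). *Whenever the variance matrix has rank greater than one, some linear target has a critical point that satisfies all the assumptions of Liu et al. and does not compute the target.*

## 4 The expressivity theorems also have short proofs

**Softmax attention cannot multiply.** Attention averages its values, so its output grows at most linearly with its input. This elementary fact gives Theorem 3.1 of Liu et al. directly.

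**Theorem 4.1** (Informal statement of Theorem A.8). *Softmax attention, causal or not, does not represent Square or Multiply on all inputs.*

**BaseConv approximates smooth functions.** For their Theorem 4.2, Liu et al. combine Jackson's theorem with a circuit simulation that uses an auxiliary memory primitive. We keep Jackson's theorem and their shift filter. We replace the circuit by Horner's rule, a standard device in network approximation (e.g., Li, Tang & Yu, 2019), which takes one layer per coefficient.

**Theorem 4.2** (Informal statement of Theorem A.9). *If $|g^{(k)}|\le L$ on $[-1,1]$, then BaseConv applies $g$ entry-wise to within error $\epsilon$, using $k+\lceil\frac\pi2(L/\epsilon)^{1/k}\rceil+1$ layers of $O(Nd)$ parameters each.*

## 5 Discussion and Limitations

We find that exact recovery in BaseConv is a fact about rank-one matrices. This view shortens the proof and shows where the input distribution matters: Multiply has a single nonzero coefficient, so the weights are irrelevant, whereas Linear couples all positions through their variances. Like the original, our recovery theorem concerns one layer with zero gate bias. It describes critical points and does not say whether training reaches them.

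## References

- S. Arora, S. Eyuboglu, A. Timalsina, I. Johnson, M. Poli, J. Zou, A. Rudra, and C. Ré. Zoology: Measuring and improving recall in efficient language models. 2023.
- P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.
- E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
- N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32(4):1149–1165, 2011.
- B. Li, S. Tang, and H. Yu. PowerNet: Efficient representations of polynomials and smooth functions by deep neural networks with rectified power units. arXiv:1909.05136, 2019.
- Q. Li, Z. Zhu, and G. Tang. The non-convex geometry of low-rank matrix optimization. arXiv:1611.03060.
- J. Liu, J. Grogan, O. Dugan, A. Rao, S. Arora, A. Rudra, and C. Ré. Towards learning high-precision least squares algorithms with sequence models. *ICLR*, 2025. arXiv:2503.12295.
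- N. Srebro and T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.

## Appendix A Theoretical results

This appendix has four parts:

- A.1 fixes notation and assumptions.
- A.2 contains the entire proof of the recovery theorem.
- A.3 shows that its variance condition is necessary.
- A.4 proves the two expressivity theorems.

### A.1 Notation and assumptions

The following assumptions are those of Liu et al. All moments of $u$ are finite.

**Assumption A.1** (Inputs). A monomial in the entries of $u$ has mean zero if one of its exponents is odd, and positive mean otherwise.

**Assumption A.2** (Labels). The labels are $y=f(u)+\mathcal E$, where $\mathcal E$ is independent of $u$ and has mean zero.

**Assumption A.3** (Nondegeneracy). We have $B^{(1)}=0$. For each $j\in J$, we have $W_{:,j}\ne0$, and at least one of $K_{:,j}$ and $B^{(2)}_{:,j}$ is nonzero.

For Linear, they also assume the *alignment condition* $\langle W_{:,j},\overline W_{:,j}\rangle\neq0$ for all $j$. We will not need it.

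The *population gradient* is $\mathbb E\,\nabla\sum_{j\in J}\|Z_{:,j}-y_{:,j}\|^2$, taken with respect to $(W,K,B^{(2)})$. The noise enters this expression linearly and averages to zero. The population gradient is thus the gradient of

$$
\sum_{j\in J}\mathcal L_j,\qquad \mathcal L_j=\mathbb E\,\|Z(u)_{:,j}-f(u)_{:,j}\|^2 .
$$

The *variance matrix* $\sigma$ has entries $\sigma_{i\ell}=\mathbb E[u_{i\ell}^2]>0$. It has rank one exactly when $\sigma_{i\ell}=\alpha_i\beta_\ell$ for positive vectors $\alpha,\beta$.

### A.2 Critical points compute the target

**Theorem A.4.** *Suppose Assumptions A.1–A.3 hold and the population gradient is zero. Suppose that either $f$ is Multiply, or $f$ is Linear and $\sigma$ has rank one. Then $Z(u)_{:,j}=f(u)_{:,j}$ for all $j\in J$ and all $u\in\mathbb R^{N\times d}$.*

Fix $j\in J$. The loss $\mathcal L_j$ depends only on

$$
w=W_{:,j}\in\mathbb R^d,\qquad v=(K_{:,j},\,B^{(2)}_{:,j})\in\mathbb R^{2N},
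$$

and no other column's loss depends on them. Expanding (1) gives $Z(u)_{:,j}=\sum_{\ell,r}w_\ell v_r\,\phi_{\ell r}(u)$, where for $\ell\in[d]$ and $i,k\in[N]$,

$$
\phi_{\ell,k}(u)_i=u_{i\ell}\,u_{i-k,j}\,\mathbf 1[i\ge k],\qquad
\phi_{\ell,N+k}(u)_i=u_{i\ell}\,\mathbf 1[i=k].
$$

Likewise $f(u)_{:,j}=\sum_{\ell,r}\bar w_\ell\bar v_r\,\phi_{\ell r}(u)$, with

$$
\text{Multiply: }\ \bar w=e_{j+b-a},\ \ \bar v=e_0;\qquad\quad
\text{Linear: }\ \bar w=\overline W_{:,j},\ \ \bar v=(\mathbf 0^N,\mathbf 1^N).
$$

**Lemma A.5.** *The numbers $\omega_{\ell r}=\mathbb E\|\phi_{\ell r}\|^2$ are positive, and*

$$
\mathcal L_j=\sum_{\ell,r}\omega_{\ell r}\,(w_\ell v_r-\bar w_\ell\bar v_r)^2.\tag{2}
$$

*Proof.* At a fixed position $i$, the nonzero entries $\phi_{\ell r}(u)_i$ are distinct monomials, and all but $u_{ij}^2$ are squarefree. The product of two different ones therefore has an odd exponent. By Assumption A.1, the $\phi_{\ell r}$ are pairwise orthogonal under $\mathbb E\langle\cdot,\cdot\rangle$ and have positive norms. Equation (2) is then the Pythagorean theorem. ∎

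*Proof of Theorem A.4.* Setting the derivatives of (2) in $v_r$ and $w_\ell$ to zero gives

$$
v_r\sum_\ell\omega_{\ell r}w_\ell^2=\bar v_r\sum_\ell\omega_{\ell r}w_\ell\bar w_\ell,\tag{3}
$$

$$
w_\ell\sum_r\omega_{\ell r}v_r^2=\bar w_\ell\sum_r\omega_{\ell r}v_r\bar v_r.\tag{4}
$$

Since $w\ne0$, equation (3) shows that $v$ vanishes wherever $\bar v$ does. In fact $v=\lambda\bar v$ for a scalar $\lambda$:

- For Multiply, $\bar v$ has only one nonzero entry.
- For Linear, $\omega_{\ell,N+i}=\sigma_{i\ell}=\alpha_i\beta_\ell$. The factor $\alpha_i$ cancels from (3), so $v_{N+i}$ does not depend on $i$.

Since $v\neq0$, we have $\lambda\ne0$. Substitute $v=\lambda\bar v$ into (4) and divide by $\lambda\sum_r\omega_{\ell r}\bar v_r^2\ne0$ to get $\lambda w_\ell=\bar w_\ell$. Hence $wv^\top=\bar w\bar v^\top$, so $Z(u)_{:,j}$ and $f(u)_{:,j}$ are the same polynomial. ∎

### A.3 Recovery of Linear fails for every other variance matrix

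Take $f$ to be Linear and set $K=0$, $B^{(1)}=0$. Give all columns the same $w$, the same $\bar w$, and the same bias $B=B^{(2)}_{:,j}\in\mathbb R^N$. Define the residual $R_{i\ell}=B_iw_\ell-\bar w_\ell$.

Equation (3) holds trivially for $r<N$. The remaining equations in (3) and (4) say

$$
(\sigma\odot R)\,w=0,\qquad B^\top(\sigma\odot R)=0.\tag{5}
$$

The derivatives in $B^{(1)}$ vanish as well, since they equal $2B_i\,\mathbb E[(Z-f)_{ij}]$ and $Z-f$ is linear in $u$. By (2), the layer differs from $f$ whenever $R\neq0$.

**Example A.6.** Let $N=d=2$, and let $u$ have independent centered Gaussian entries with variances $\sigma$. Take

$$
\sigma=\begin{pmatrix}3&4\\1&12\end{pmatrix},\qquad \bar w=(4,2),\qquad w=(2,-1),\qquad B=(1,-1).
$$

Both rows of $\sigma\odot R$ equal $(-6,-12)$, so (5) holds. Assumptions A.1–A.3 hold with $\mathcal E=0$, and $\langle w,\bar w\rangle=6\ne0$. Yet $\mathcal L_j=96$ for both columns.

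The same failure occurs in general.

**Theorem A.7.** *Suppose Assumptions A.1 and A.2 hold and $\sigma$ has rank greater than one. Then there are a target $u\overline W$ and a layer, satisfying Assumption A.3 and the alignment condition, such that the population gradient is zero but the layer does not compute the target.*

*Proof.* Two columns $p,q$ of $\sigma$ are not proportional. Relabel so that they are the first two. For $t>0$, put

$$
D_i=p_i+t^2q_i,\qquad h_i=\frac{p_iq_i}{D_i},\qquad P=\sum_i\frac{h_ip_i}{D_i},\qquad Q=\sum_i\frac{h_iq_i}{D_i}.
$$

We first choose $t$ with $P\ne Q$. Such a $t$ exists because

$$
\lim_{t\to\infty}t^4(P-Q)-\lim_{t\to0}(P-Q)=\sum_i(p_i-q_i)\Big(\frac{p_i}{q_i}-\frac{q_i}{p_i}\Big)>0 .
$$

Now set

$$
w=(1,t,0,\dots,0),\qquad \bar w=(tQ,-P,0,\dots,0),\qquad B_i=\frac{t\,(p_iQ-q_iP)}{D_i}.
$$

Then $\langle w,\bar w\rangle=t(Q-P)\ne0$. Also $B\ne0$, since $P,Q>0$ and $p,q$ are not proportional. Substitution shows that row $i$ of $\sigma\odot R$ is

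$$
(P+t^2Q)\,h_i\,(-t,1,0,\dots,0)\neq0.
$$

Each row is orthogonal to $w$, and $\sum_ih_iB_i=t(PQ-QP)=0$. Thus (5) holds with $R\ne0$. ∎

### A.4 Softmax attention and universal approximation

**Theorem A.8.** *Let $\mathrm{Attn}(u)=\mathrm{softmax}\big(uW_Q(uW_K)^\top+M\big)(uW_V+B)$, where $M$ is zero or the causal mask. No choice of parameters makes $\mathrm{Attn}$ equal to Square or Multiply on all inputs.*

*Proof.* Each output row is a convex combination of the rows of $uW_V+B$. When every entry of $u$ equals $t$, the output is therefore $O(t)$ as $t\to\infty$. Every entry of the target equals $t^2$. ∎

The last result uses Jackson's theorem in the following form (Cheney, 1966, Chapter 4). If $g\in C^k[-1,1]$ and $n\ge k\ge1$, then some polynomial of degree at most $n$ approximates $g$ uniformly to within

$$
\frac{(\pi/2)^k\,\|g^{(k)}\|_\infty}{(n+1)\,n\cdots(n-k+2)}.\tag{6}
$$

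**Theorem A.9.** *Let $k\ge1$ and $L,\epsilon>0$. Let $g$ be $k$ times differentiable on $[-1,1]$ with $|g^{(k)}|\le L$, and put $n=k+\lceil\frac\pi2(L/\epsilon)^{1/k}\rceil$. There are $n+1$ BaseConv layers of size $2N\times d$, each with $W=I$, that map $\binom u0$ to $\binom uz$ with $|z_{ij}-g(u_{ij})|\le\epsilon$ for all $u\in[-1,1]^{N\times d}$.*

*Proof.* With $L$ in place of $\|g^{(k)}\|_\infty$, the bound (6) is strictly less than $\epsilon$. For $0<h<1$, the averages $g_h(x)=\frac12\int_{-1}^1g((1-h)x+hs)\,ds$ lie in $C^k$, satisfy $|g_h^{(k)}|\le L$, and tend uniformly to $g$ as $h\to0$. Applying (6) to $g_h$ for small $h$ gives a polynomial $\sum_{m=0}^nc_mx^m$ within $\epsilon$ of $g$.

Let $K$ have ones in row $N$ and zeros elsewhere, so that $K*\binom uz=\binom0u$. With $B^{(1)}=\binom{0}{c\mathbf 1}$ and $B^{(2)}=\binom{\mathbf 1}{0}$, one layer computes

$$
\binom uz\ \longmapsto\ \binom{u}{z+c\mathbf 1}\odot\binom{\mathbf 1}{u}=\binom{u}{(z+c\mathbf 1)\odot u}.
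$$

Start from $z=0$ and apply this layer with $c=c_n,\dots,c_1$. A final layer with $c=c_0$, $K=0$ and $B^{(2)}$ all ones adds the constant term. By Horner's rule, $z_{ij}=\sum_mc_mu_{ij}^m$. ∎
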